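# Differential Privacy of Gossip Averaging: A Short Proof of the Centralized Rate Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Koskela and Kulkarni showed that the squared sensitivity of noisy gossip averaging, observed at one node for $T$ rounds, is controlled by a function $\mu$ on the unit circle up to an error independent of $T$. In particular, it equals $T/n+O(1)$ on $n$ nodes whenever $\mu\le 1/n$. Their proof uses Wiener–Hopf factorization and the calculus of Toeplitz and Hankel operators. We give a short proof whose only analytic tools are Parseval's identity and a geometric series. It yields the explicit error bound $4n/\gamma$, where $\gamma$ is the absolute spectral gap. For contributions of dimension at least two, the same argument shows that the condition $\mu\le1/n$ is also necessary.

## 1 Introduction

In decentralized learning, nodes combine their updates by repeatedly averaging with their neighbors (Boyd et al., 2006). If every node adds noise, an observer with a local view sees each contribution masked by noise from the whole network. Pairwise network differential privacy (DP) measures this effect (Cyffers et al., 2022). Writing the observations as a linear system (El Mrini et al., 2024) allows one to account for it through matrix mechanisms (Bellet et al., 2026). Koskela and Kulkarni (2025) then found a condition on the gossip matrix under which the privacy loss grows at the same rate as with a trusted aggregator. To our knowledge, theirs is the only earlier proof of this result, and it takes a substantial amount of operator theory.

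**This paper.** We prove their theorem directly. The squared sensitivity is the largest total score of a gossip trajectory driven at the observed node alone. Parseval's identity bounds the score of any such trajectory that dies out. The main observation is that a state with nonnegative score has norm at most 2. We can therefore stop at the last such state and let the trajectory die out at a cost independent of $T$.

**Our Contributions.**

- **An elementary proof with explicit constants, Theorem 1.** We obtain both finite-time bounds of Koskela and Kulkarni under their assumptions, with additive error at most $4n/\gamma$. Appendix A contains the entire proof.
- **The exact rate for vector contributions, Corollary 2.** In dimension $d\ge2$, the squared sensitivity is within $4n/\gamma$ of $T\max\mu$.

**Relation to Koskela and Kulkarni (2025).** Their proof first approximates the sensitivity matrix by a Toeplitz matrix. The upper estimate uses a spectral factorization to compute a half-infinite projector. The lower estimate uses Widom's finite-section formula. Both require entrywise bounds on products of Hankel operators. Our proof of the theorem omits all of these steps, including the matrix approximation. We keep their symbol and its vector representation (A.4), their two test sign vectors, and their short calculation of $\Psi$. The variational formula for a projection also appears in their lower bound.

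**Relation to control theory.** Le Ny and Pappas (2014) calibrate output noise for a stable linear system to the maximum of its frequency response. Continuing a finite trajectory in order to apply a frequency-domain inequality is a classical device; see Willems (1971), Scherer and Veenman (2018), and Carrasco and Seiler (2019). Cutting a trajectory where its running cost is small is familiar from model predictive control (Grimm et al., 2005). We combine these two ideas, and use no result from these papers.

## 2 Background

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all events $E$ and all adjacent datasets $D,D'$ (see Dwork and Roth, 2014). When a query is released with isotropic Gaussian noise, the guarantee depends only on the noise level and the *sensitivity*, which is the largest Euclidean change of the query between adjacent datasets.

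### 2.2 Gossip Averaging and the Single-Node View

Throughout, $W\in\mathbb R^{n\times n}$ is symmetric, doubly stochastic and primitive. It has an orthonormal eigenbasis $v_1=\mathbf 1/\sqrt n,v_2,\dots,v_n$, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$ and absolute spectral gap

$$\gamma:=1-\max_{k\ge2}|\lambda_k|\in(0,1].$$

We write $\xi(k)$ for the $k$th coordinate of a vector and $\|\xi\|$ for its Euclidean norm. Fix an observed node $i$ and a target node $j\ne i$.

Given contributions $x_t\in\mathbb R^n$ and independent noise $u_t\sim\mathcal N(0,\sigma^2I_n)$, the states are

$$q_t=Wq_{t-1}+x_t+u_t,\qquad q_{-1}=0.$$

The observer sees $(q_0(i),\dots,q_{T-1}(i))=H_T(x+u)$, where $x$ and $u$ are stacked over time. Block $(r,s)$ of $H_T\in\mathbb R^{T\times nT}$ equals $e_i^\top W^{r-s}$ if $r\ge s$ and is zero otherwise.

This view carries the same information as $H_T^+H_T(x+u)$, the orthogonal projection of $x+u$ onto the row space of $H_T$. For non-adaptive contributions it is therefore a Gaussian mechanism on that space. Adjacent inputs differ by $c\otimes e_j$, where $c=(c_0,\dots,c_{T-1})\in[-1,1]^T$. By convexity, the squared sensitivity is

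$$\Delta_T^2:=\max_{c\in\{\pm1\}^T}c^\top M_Tc,\qquad M_T:=(I_T\otimes e_j)^\top H_T^+H_T(I_T\otimes e_j).$$

For $d$-dimensional contributions, $(\Delta_T^{(d)})^2$ is the maximum of $\operatorname{tr}(V^\top M_TV)$ over matrices $V\in\mathbb R^{T\times d}$ whose rows have norm at most one.

## 3 Conditions for the Centralized Rate

**Motivation.** If only the average of the $n$ noisy contributions were released in each round, the squared sensitivity at noise level $\sigma$ would be $T/n$. This is the benchmark for $\Delta_T^2$.

**The symbol.** We use the definitions of Koskela and Kulkarni, without the subscripts $i,j$. Let $a_k=v_k(i)^2$ and $b_k=v_k(i)v_k(j)$. For $\theta\in[-\pi,\pi]$ and $z=e^{\mathrm i\theta}$, set

$$r:=\sum_{k\ge2}\frac{b_k}{1-\lambda_kz},\qquad g:=\frac1n+(1-z)r,\qquad s:=\frac1n+|1-z|^2\sum_{k\ge2}\frac{a_k}{|1-\lambda_kz|^2},$$

$$\mu(\theta):=\frac{|g|^2}{s},\qquad \Psi(\theta):=|r|^2+\frac1n\sum_{k\ge2}\frac{(1+\lambda_k)b_k-a_k}{|1-\lambda_kz|^2}.$$

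Note that $s\ge1/n$ and $\mu(0)=1/n$.

**Theorem 1.** *For every $T\ge1$,*

$$T\max\{\mu(0),\mu(\pi)\}-\frac{3n}{\gamma}\ \le\ \Delta_T^2\ \le\ T\max_\theta\mu(\theta)+\frac{4n}{\gamma}.\tag{3.1}$$

*Consequently, $|\Delta_T^2-T/n|\le4n/\gamma$ for every $T\ge1$ whenever*

$$\mu(\theta)\le\frac1n\quad\text{for all }\theta.\tag{3.2}$$

*Moreover, (3.2) is equivalent to $\Psi\le0$ on $[-\pi,\pi]$.*

The original theorem has error $B$ in the upper bound and $\nu+B$ in the other two estimates. There $B$ is a constant depending only on $(W,i,j)$, and $\nu=\sum_{k\in\mathbb Z}|k||\widehat\mu_k|$. Since $\bar z=1/z$, the symbol $\mu$ is a rational function of $z$ without poles on the unit circle. Its Fourier coefficients $\widehat\mu_k$ thus decay geometrically, and $0\le\nu<\infty$. Hence Theorem 1 gives the original statement for every $B\ge4n/\gamma$.

**Proof on a high level.** We first identify the row space of $H_T$ with gossip trajectories that have a source at $i$. For the upper bound, we cut a trajectory at its last state of nonnegative score, withdraw its total mass through $i$, and apply Parseval's identity. For the lower bound, we use a constant or alternating trajectory, corrected by a decaying term so that it starts from zero.

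**Corollary 2.** *For every $d\ge2$ and $T\ge1$,*

$$-\frac{3n}\gamma\ \le\ (\Delta_T^{(d)})^2-T\max_\theta\mu(\theta)\ \le\ \frac{4n}\gamma.$$

*In particular, $(\Delta_T^{(d)})^2/T\to1/n$ if and only if (3.2) holds.*

**Toeplitz structure.** In the original paper, $B$ also bounds the error of the intermediate matrix approximation. Although Theorem 1 does not need that approximation, our method recovers it too. Write $\mathsf T_T(\mu)=(\widehat\mu_{k-l})_{k,l=0}^{T-1}$ and $\|E\|_{1,1}=\sum_{k,l}|E_{kl}|$.

**Proposition 3.** *There is a constant $B'=B'(W,i,j)$ such that, for every $T\ge1$,*

$$\mathsf T_T(\mu)-E_T^-\preceq M_T\preceq\mathsf T_T(\mu)+E_T^+$$

*for some symmetric matrices $E_T^\pm$ with $\|E_T^\pm\|_{1,1}\le B'$.*

Thus the single constant $B=\max\{B',4n/\gamma\}$ serves both purposes.

## 4 Conclusions

The centralized rate theorem follows from Parseval's identity once a trajectory is stopped at a suitable time. The argument gives an explicit error and determines the rate in every dimension $d\ge2$. It has the same scope as the original: a fixed symmetric gossip matrix and one observed node. The scalar bounds still leave a gap when $\max\mu>\max\{\mu(0),\mu(\pi)\}$. We have not optimized $4n/\gamma$, and do not claim that it is smaller, for every $W$, than the constant constructed by Koskela and Kulkarni.

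## A Proof of Theorem 1

### A.1 Reduction to Flows

A *flow* is a finite or infinite sequence $p_1,p_2,\dots$ in $\mathbb R^n$ satisfying

$$p_t=Wp_{t-1}+y_te_i,\qquad p_0=0,$$

for some scalars $y_t$. Equivalently, $p_t=\sum_{l=1}^ty_lW^{t-l}e_i$. By the definition of $H_T$,

$$H_T^\top(y_T,\dots,y_1)=(p_T,\dots,p_1).$$

The row space of $H_T$ therefore consists of the flows of length $T$, read backwards.

The projection of a vector $x$ onto a subspace has squared norm $\max_p\,(2\langle x,p\rangle-\|p\|^2)$, where $p$ ranges over the subspace. Hence, for every $c\in\mathbb R^T$,

$$c^\top M_Tc=\max_{\text{flows }p}\ \sum_{t=1}^T\bigl(2c_{T-t}\,p_t(j)-\|p_t\|^2\bigr).\tag{A.1}$$

Maximizing over signs gives

$$\Delta_T^2=\max_{\text{flows }p}\ \sum_{t=1}^TJ(p_t),\qquad J(\xi):=2|\xi(j)|-\|\xi\|^2.\tag{A.2}$$

We call $J$ the *score*.

**Withdrawing the mass.** Let $Q\xi:=\xi-(\mathbf 1^\top\xi)e_i$. This replaces coordinate $i$ by minus the sum of the other $n-1$ coordinates. Thus $Q\xi\perp\mathbf 1$, and $\|Q\xi\|^2\le n\|\xi\|^2$ by Cauchy–Schwarz. Since $W$ has norm $1-\gamma$ on the invariant subspace $\mathbf 1^\perp$, we have $\|W^kQ\|\le\sqrt n\,(1-\gamma)^k$ in operator norm. Summing,

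$$\sum_{k\ge0}\|W^kQ\|\le\frac{\sqrt n}{\gamma},\qquad \sum_{k\ge0}\|W^kQ\|^2\le\frac n\gamma.\tag{A.3}$$

**The symbol as a vector.** For $z=e^{\mathrm i\theta}$, let

$$f(z):=\frac1n\mathbf 1+(1-z)\sum_{k\ge2}\frac{v_k(i)}{1-\lambda_kz}\,v_k.$$

Its $j$th coordinate is $g$, and $\|f(z)\|^2=s$ by orthonormality. Together with the expansion $e_i=\frac1n\mathbf 1+\sum_{k\ge2}v_k(i)v_k$, this gives

$$(I-zW)f(z)=(1-z)e_i,\qquad \mu(\theta)=\frac{|e_j^\top f(z)|^2}{\|f(z)\|^2}.\tag{A.4}$$

### A.2 Upper Bound

Put $m:=\max_\theta\mu(\theta)\ge1/n$, and take a flow attaining (A.2). Let $\tau\in\{0,\dots,T\}$ be the last index with $J(p_\tau)\ge0$; it exists because $J(p_0)=0$. Then

$$\Delta_T^2\le\sum_{t=1}^\tau J(p_t).$$

Also $\|p_\tau\|^2\le2|p_\tau(j)|\le2\|p_\tau\|$, so $\|p_\tau\|\le2$.

Discard the states after time $\tau$ and continue instead with

$$p_{\tau+1+k}:=W^kQWp_\tau\qquad(k\ge0).\tag{A.5}$$

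The result is an infinite flow with $y_t=0$ for $t>\tau+1$. By (A.3) and $\|W\|=1$, it is absolutely summable and $\sum_{t>\tau}\|p_t\|^2\le4n/\gamma$.

Its transform $P(z):=\sum_{t\ge1}p_tz^t$ satisfies $(I-zW)P(z)=\bigl(\sum_ty_tz^t\bigr)e_i$. For $|z|=1$ and $z\ne1$, the matrix $I-zW$ is invertible. By (A.4), $P(z)$ is then a scalar multiple of $f(z)$, and so $|e_j^\top P(z)|^2\le m\|P(z)\|^2$. Parseval's identity yields

$$\sum_{t\ge1}|p_t(j)|^2\le m\sum_{t\ge1}\|p_t\|^2.\tag{A.6}$$

Using $2|a|\le m+|a|^2/m$ and then (A.6), we conclude that

$$\Delta_T^2\le\tau m+\frac1m\sum_{t=1}^\tau|p_t(j)|^2-\sum_{t=1}^\tau\|p_t\|^2\le\tau m+\sum_{t>\tau}\|p_t\|^2\le Tm+\frac{4n}\gamma.$$

### A.3 Lower Bound

Fix $\theta\in\{0,\pi\}$, so that $z=\pm1$ and $f(z)$ is real. Let $w$ be the orthogonal projection of $e_j$ onto the line spanned by $f(z)$. Then $\|w\|\le1$. By (A.4), $\|e_j-w\|^2=1-\mu(\theta)$ and $(I-zW)w$ is a multiple of $e_i$. Define

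$$p_t:=z^{-t}w-z^{-1}W^{t-1}Qw\qquad(t\ge1).$$

This is a flow: $p_1=z^{-1}(\mathbf 1^\top w)e_i$, and $p_t-Wp_{t-1}=z^{-t}(I-zW)w$ for $t\ge2$. With $\eta_t:=\|W^{t-1}Q\|$,

$$J(p_t)\ge1-\|z^{-t}e_j-p_t\|^2\ge1-\Bigl(\sqrt{1-\mu(\theta)}+\eta_t\Bigr)^2\ge\mu(\theta)-2\eta_t-\eta_t^2.$$

Summing over $t$ and using (A.2) and (A.3),

$$\Delta_T^2\ge T\mu(\theta)-\frac{2\sqrt n+n}{\gamma}\ge T\mu(\theta)-\frac{3n}\gamma.$$

This proves (3.1). Under (3.2), both maxima in (3.1) equal $\mu(0)=1/n$, which gives the centralized rate.

### A.4 The Condition on $\Psi$

For real $\lambda$ and $z=e^{\mathrm i\theta}$,

$$2\operatorname{Re}\bigl[(1-z)(1-\lambda\bar z)\bigr]=2(1+\lambda)(1-\cos\theta)=(1+\lambda)|1-z|^2.$$

Applying this to each term of $r$ gives

$$|g|^2-\frac sn=\frac2n\operatorname{Re}[(1-z)r]+|1-z|^2\Bigl(|r|^2-\frac1n\sum_{k\ge2}\frac{a_k}{|1-\lambda_kz|^2}\Bigr)=|1-z|^2\,\Psi(\theta).$$

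Hence $\mu(\theta)-1/n=|1-z|^2\Psi(\theta)/s$, which has the sign of $\Psi(\theta)$ for $\theta\ne0$. Since $\mu(0)=1/n$ and $\Psi$ is continuous, (3.2) holds exactly when $\Psi\le0$ everywhere. This completes the proof of Theorem 1. $\square$

## B Proof of Corollary 2

Apply (A.1) to each column of $V$, add the results, and maximize over the rows of $V$. This gives (A.2) for $(\Delta_T^{(d)})^2$, with the following reading. Each $p_t$ is an $n\times d$ matrix whose columns form $d$ flows, $\|p_t\|$ is its Frobenius norm, and $|p_t(j)|$ is the Euclidean norm of its $j$th row.

The argument of Section A.2 now applies unchanged, with (A.6) summed over the columns. This proves the upper bound.

The real and imaginary parts of a complex flow are two real flows. For $d\ge2$ we may therefore use complex flows, setting any remaining columns to zero. Section A.3 used $z=\pm1$ only to make the flow real, so its estimate now holds for every $\theta$. Choosing a maximizer of $\mu$ proves the lower bound. The last assertion follows on dividing by $T$, since $\mu(0)=1/n$. $\square$

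## C Proof of Proposition 3

Let $w(\theta):=\bar g\,f(z)/s$ be the projection of $e_j$ onto the complex line spanned by $f(z)$. Then $e_j^\top w=\|w\|^2=\mu$. The function $w$ is rational in $z$, with real coefficients and no poles on the unit circle. Its Fourier coefficients $\widehat w_k$ are thus real, and $K:=\sum_{k\in\mathbb Z}\|\widehat w_k\|<\infty$. Put $L:=\sqrt n/\gamma$. We show that $B':=(1+K+KL)^2$ works.

For $c\in\mathbb R^T$, let $\chi_t:=c_{T-t}e_j$ for $1\le t\le T$ and $\chi_t:=0$ otherwise. Define

$$h_t:=\sum_{l=1}^Tc_{T-l}\,\widehat w_{t-l}\qquad(t\in\mathbb Z).$$

The transforms of $\chi$ and $h$ are $C(z)e_j$ and $C(z)w(\theta)$, where $C(z)=\sum_{l=1}^Tc_{T-l}z^l$. By (A.4), $h_t-Wh_{t-1}$ is a multiple of $e_i$ for every $t$. By Parseval's identity,

$$\sum_{t\in\mathbb Z}\langle\chi_t,h_t\rangle=\sum_{t\in\mathbb Z}\|h_t\|^2=\frac1{2\pi}\int_{-\pi}^\pi\mu\,|C|^2\,\mathrm d\theta=c^\top\mathsf T_T(\mu)c.\tag{C.1}$$

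For a vector $\alpha=\sum_lc_l\alpha_l$ depending linearly on $c$, write $\kappa(\alpha):=\sum_l\|\alpha_l\|$. For two such vectors, the symmetric matrix $E$ of the quadratic form $\langle\alpha,\beta\rangle$ satisfies $\|E\|_{1,1}\le\kappa(\alpha)\kappa(\beta)$. We have $\kappa(\chi_t)\le1$ and $\kappa(h_t)\le K$.

**Lower bound.** Put $\zeta_t:=W^{t-1}Qh_1$, so that $\sum_{t\ge1}\kappa(\zeta_t)\le KL$ by (A.3). As in Section A.3, $p_t:=h_t-\zeta_t$ is a flow. Inserting it into (A.1) and using (C.1),

$$c^\top M_Tc\ge c^\top\mathsf T_T(\mu)c-\sum_{t=1}^T\langle\zeta_t,\,2\chi_t-2h_t+\zeta_t\rangle.$$

The last sum equals $c^\top E_T^-c$ for a symmetric matrix with $\|E_T^-\|_{1,1}\le KL(2+2K+KL)\le B'$.

**Upper bound.** Take any flow of length $T$, continue it by (A.5) with $\tau=T$, and set $p_t=0$ for $t\le0$. For $z\ne1$, its transform is a multiple of $f(z)$, whereas the transform $C(z)(e_j-w)$ of $\chi-h$ is orthogonal to $f(z)$. Parseval's identity gives

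$$\sum_{t=1}^T\langle p_t,\chi_t\rangle=\sum_{t\ge1}\langle p_t,h_t\rangle=\sum_{t=1}^{T-1}\langle p_t,h_t\rangle+\langle p_T,\beta\rangle,$$

where $\beta:=h_T+\sum_{k\ge0}(W^kQW)^\top h_{T+1+k}$. By (A.3), $\kappa(\beta)\le K+KL$. Substitute this identity into (A.1) and apply $2\langle p,\xi\rangle-\|p\|^2\le\|\xi\|^2$ to each term. With (C.1), we obtain

$$c^\top M_Tc\le c^\top\mathsf T_T(\mu)c+\|\beta\|^2.$$

Finally, $\|\beta\|^2=c^\top E_T^+c$ for a symmetric matrix with $\|E_T^+\|_{1,1}\le(K+KL)^2\le B'$. $\square$
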